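# Shapes from Examples without Automata: A Short Proof that $\mathcal{ELI}^*$ Fitting Existence is ExpTime-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A SHACL shape fits positive and negative example nodes of a graph if it holds at all of the former and none of the latter. Gortworst, Okulmus, Ortiz and Turhan showed that deciding the existence of a fitting in the fragment $\mathcal{ELI}^*$ is ExpTime-complete under the well-founded, stable and supported semantics of recursive shape catalogues, with hardness already for empty catalogues. We give an elementary proof of this theorem. The lower bound is a direct reduction from alternating Turing machines, in which one extra node disables both inverse roles and Kleene stars. The upper bound lists the node sets that shapes can define.

## 1 Introduction

SHACL describes constraints on RDF graphs by means of *shapes*, which may refer to each other through a recursive *catalogue*. Writing shapes for an existing graph is laborious, so one would like to learn them from nodes that a user has marked as positive or negative. The first question is then whether any shape *fits* these examples.

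Gortworst et al. [7] study this question for $\mathcal{ELI}^*$, the fragment with conjunction and existential restrictions along roles, inverse roles and their reflexive transitive closures. Their main complexity theorem [7, Theorem 3] says that fitting existence is ExpTime-complete under the well-founded (WFS), stable (STS) and supported (SUS) semantics, and that it is hard even for empty catalogues. We reprove this theorem in full. Their separate results on most specific fittings are not reproved here.

ExpTime-completeness was known earlier for the star-free languages $\mathcal{EL}$ and $\mathcal{ELI}$ [3, 6]. Hardness does not carry over automatically, because the star creates new fittings.

**Example 1 (Product Recall).** Let $p_1$ be an isolated node of class $\mathit{Recalled}$. Let $p_2$ be an unlabelled node with a $\mathit{part}$-edge to another recalled node, and let $v$ be isolated and unlabelled. Take $p_1,p_2$ as positive and $v$ as negative. Then $\exists \mathit{part}^*.\mathit{Recalled}$ fits. No star-free shape fits, since such a shape holds at both $p_1$ and $p_2$ only if it is a conjunction of copies of $\top$.

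For the lower bound, [7] imports the $\mathcal{EL}$ reduction of Funk et al. [6] and sketches how to remove stars from fittings of the resulting instances. We give a complete reduction from alternating Turing machines instead. It uses one positive example per tape cell, an idea taken from [6] that goes back to Harel, Kupferman and Vardi [8]. It also uses a node at which every shape holds. Such nodes are a standard device, and auxiliary nodes reachable only along inverse roles appear in a related reduction of Hosemann et al. [10]. Our observation is that this one node can be made reachable along every inverse role, every starred role and every instruction issued from the wrong control state. All these cases then disappear together, and correctness takes one short induction in each direction.

For the upper bound, [7] adapts the automata method of ten Cate et al. [3]. It encodes shapes as infinite trees, bounds their branching, builds and complements two-way alternating parity tree automata, and applies the emptiness theorem for these automata. We use only the fact that a graph with node set $V$ has at most $2^{|V|}$ definable node sets. Enumerating the values of formulas in place of the formulas is a known technique, developed in general by Bordais and Neider [2]. We spell out the instance needed here.

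The proof uses no tree automata, products or simulations, and no earlier result on fitting. It rests only on APSpace = ExpTime and, for non-empty catalogues, on the published facts about SHACL assignments that [7] also assumes.

## 2 Preliminaries

We work with class names and role names. Some class names are *shape names*. A *data graph* $\mathcal G=(V,E,\ell)$ has a finite node set $V$, a set $E$ of edges $(v,r,v')$ with $v,v'\in V$ and $r$ a role name, and a set $\ell(v)$ of class names for each $v\in V$. A *signature* $\Sigma$ is a finite set of class and role names, and $\Sigma(\mathcal G)$ is the set of names that occur in $\mathcal G$.

**Definition 1.** A *$\Sigma$-atom* is $\top$, a test $\mathsf{test}(B)$ for a class name $B\in\Sigma$, or a shape name $S\in\Sigma$. A *$\Sigma$-path* is one of $r$, $r^-$, $r^*$, $(r^-)^*$ for a role name $r\in\Sigma$. The *$\mathcal{ELI}^*$ shapes over $\Sigma$*, or *$\Sigma$-shapes*, are built from $\Sigma$-atoms by the constructors $C\wedge D$ and $\exists\pi.C$, where $\pi$ is a $\Sigma$-path.

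Each path $\pi$ denotes a relation $[\![\pi]\!]\subseteq V\times V$. A role name $r$ denotes the $r$-edges, $^-$ takes the converse, and $^*$ takes the reflexive transitive closure. For $X\subseteq V$, let
$$\mathrm{pre}_\pi(X)=\{v\in V\mid (v,v')\in[\![\pi]\!]\text{ for some }v'\in X\}.$$

A *shape assignment* $\alpha$ is a partial map from shape names to sets of nodes. We read $\alpha(S)$ as $\emptyset$ where it is undefined. Shapes are evaluated as follows:
$$
\begin{aligned}
[\![\top]\!]^\alpha&=V, & [\![C\wedge D]\!]^\alpha&=[\![C]\!]^\alpha\cap[\![D]\!]^\alpha,\\
[\![\mathsf{test}(B)]\!]^\alpha&=\{v\in V\mid B\in\ell(v)\}, & [\![\exists\pi.C]\!]^\alpha&=\mathrm{pre}_\pi([\![C]\!]^\alpha),\\
[\![S]\!]^\alpha&=\{v\in V\mid v\in\alpha(S)\text{ or }S\in\ell(v)\}.
\end{aligned}
$$
We say that $C$ *holds* at the nodes of $[\![C]\!]^\alpha$ and *fails* at the others. These sets are the evaluations of [7] intersected with $V$. The restriction does not affect fitting, since all examples and all edges lie within $V$.

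A *shape catalogue* $\mathcal C$ is a finite set of declarations $S:=\varphi$. Here $\varphi$ may be any SHACL shape expression [7, Definition 1], with recursion and negation unrestricted. Each semantics $\mathbb S\in\{\mathrm{WFS},\mathrm{STS},\mathrm{SUS}\}$ selects a set $\mathbb S(\mathcal G,\mathcal C)$ of assignments. These map the shape names of $\mathcal C$ to sets of nodes that occur in $\mathcal G$ or $\mathcal C$. For $\mathcal C=\emptyset$, each semantics selects just the empty assignment. Beyond this, we need only the following.

**Theorem 1 ([1, 5, 11]).** Under WFS, $\mathbb S(\mathcal G,\mathcal C)$ consists of one assignment, which is computable in polynomial time. Under STS and SUS, membership of a given assignment in $\mathbb S(\mathcal G,\mathcal C)$ is decidable in polynomial time.

*Alternating machines.* A one-tape *alternating Turing machine* (ATM) has a tape alphabet $\Gamma$ and a set $Q$ of states. Each state is accepting, rejecting, existential or universal. Accepting and rejecting states have no transitions. The others have at least one for each symbol read. The *accepting configurations* form the least set that contains

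- every configuration in an accepting state,
- every existential configuration with some successor in the set, and
- every universal configuration with all successors in the set.

An input is accepted if its initial configuration is accepting.

**Theorem 2 ([4]).** A language is in ExpTime iff it is accepted by an ATM that works in polynomial space.

## 3 The Fitting Problem for SHACL

**Definition 2 ([7]).** A *fitting instance* $\mathcal F=(\mathcal G,\mathcal C,\mathscr P,\mathscr N,\Sigma)$ consists of a data graph, a catalogue, sets $\mathscr P,\mathscr N\subseteq V$ of positive and negative examples, and a signature. An *$\mathcal{ELI}^*$ fitting* for $\mathcal F$ under $\mathbb S$ is a $\Sigma$-shape $C$ such that, for some $\alpha\in\mathbb S(\mathcal G,\mathcal C)$,
$$\mathscr P\subseteq[\![C]\!]^\alpha\qquad\text{and}\qquad\mathscr N\cap[\![C]\!]^\alpha=\emptyset .$$
The *fitting existence problem* asks whether a given instance has a fitting.

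We write $(\mathcal G,\mathscr P,\mathscr N)$ for the instance with an empty catalogue and the unrestricted signature $\Sigma(\mathcal G)$. The three semantics agree on such instances.

## 4 Complexity of $\mathcal{ELI}^*$ Fitting Existence

We begin with the lower bound.

**Proposition 1.** Deciding whether an instance $(\mathcal G,\mathscr P,\mathscr N)$ has an $\mathcal{ELI}^*$ fitting is ExpTime-hard, even if $|\mathscr N|=1$.

*From machines to instructions.* Take any language in ExpTime, and fix a polynomial-space ATM $M$ for it by Theorem 2. We may assume that the transitions of $M$ have the form
$$\delta(q,a)=(b,d,Z),\qquad b\in\Gamma,\quad d\in\{-1,0,1\},\quad\emptyset\neq Z\subseteq Q\setminus\{q\}.$$
This means that, on reading $a$ in state $q$, the machine writes $b$, moves by $d$ and branches to the states in $Z$. To obtain this form, split each step in two. The first half only records the chosen transition in a fresh existential state, and the second half executes it.

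Given an input $x$, let $n$ be the polynomial space bound, so that $M$ stays on the cells $1,\dots,n$. A *control* is a pair $c=(q,i)$ of a state and a head position $1\le i\le n$. A configuration is a pair $(c,w)$ with $w\in\Gamma^n$. By convention, a move beyond these cells leaves the head in place. This affects only configurations that are unreachable from the initial one.

For each control $c=(q,i)$ and each transition $\delta(q,a)=(b,d,Z)$, let $i'$ be the new head position. We form *instructions* $t=(c,a,b,T)$ as follows:

- if $q$ is universal, one instruction, with $T=Z\times\{i'\}$;
- if $q$ is existential, one instruction for each $q'\in Z$, with $T=\{(q',i')\}$.

We call $c$ the *source* of $t$. Note that $T\neq\emptyset$ and $c\notin T$. The accepting configurations are exactly those derivable by the following two rules, where $c=(q,i)$.

- **(A1)** If $q$ is an accepting state, then $(c,w)$ is accepting.
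- **(A2)** If $(c,a,b,T)$ is an instruction, $w_i=a$, and $(c',w[i:=b])$ is accepting for all $c'\in T$, then $(c,w)$ is accepting.

*The graph.* The nodes of $\mathcal G$ are the controls, a *cell node* $\langle j,e\rangle$ for each $1\le j\le n$ and $e\in\Gamma$, and one further node $u$. There is a single class name $A$, which is not a shape name. It labels every node except the controls whose state is accepting.

The role names are the instructions. For $t=(c,a,b,T)$ with $c=(q,i)$, the $t$-edges are:

- **(E1)** $\langle i,a\rangle\to\langle i,b\rangle$, and $\langle j,e\rangle\to\langle j,e\rangle$ for all $j\neq i$ and $e\in\Gamma$;
- **(E2)** $c\to c'$ for every $c'\in T$;
- **(E3)** $c'\to u$ for every control $c'\neq c$;
- **(E4)** $u\to v$ for every node $v$, including $v=u$.

A tape content $w$ is represented by the set $\mathscr P_w=\{\langle j,w_j\rangle\mid 1\le j\le n\}$. In the next two lemmas, all shapes are over $\Sigma(\mathcal G)$. The first lemma disposes of inverses and stars.

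**Lemma 1.** If $\exists\pi.D$ fails at a control $c$, then $\pi$ is an instruction with source $c$, neither inverted nor starred.

*Proof.* The node $u$ carries $A$ and has a loop for every role. By structural induction, every shape holds at $u$. In particular $D$ does, so $(c,u)\notin[\![\pi]\!]$.

Let $t$ be the role name in $\pi$. By (E4), both $t^-$ and $(t^-)^*$ lead from $c$ to $u$. Hence $\pi$ is $t$ or $t^*$. If $c$ were not the source of $t$, both of these would lead from $c$ to $u$ by (E3). So $t=(c,a,b,T)$ for some $a,b,T$.

Pick $c'\in T$. Since $c'\neq c$, (E2) and (E3) give $t$-edges $c\to c'\to u$. This excludes $\pi=t^*$. ∎

**Lemma 2.** A configuration $(c,w)$ is accepting iff $(\mathcal G,\mathscr P_w,\{c\})$ has an $\mathcal{ELI}^*$ fitting.

*Proof.* Say that a shape *fits* $(c,w)$ if it holds throughout $\mathscr P_w$ and fails at $c$. Let $t=(c,a,b,T)$ be an instruction with $c=(q,i)$, and put $w'=w[i:=b]$. We claim that, for every shape $D$,
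$$\exists t.D\text{ fits }(c,w)\iff w_i=a\text{ and }D\text{ fits }(c',w')\text{ for all }c'\in T.\tag{$*$}$$

Only the edges (E1) leave cell nodes. If $w_i\neq a$, then $\langle i,w_i\rangle$ has no $t$-successor. If $w_i=a$, then each $\langle j,w_j\rangle$ has exactly one $t$-successor, namely $\langle j,w'_j\rangle$. So $\exists t.D$ holds throughout $\mathscr P_w$ iff $w_i=a$ and $D$ holds throughout $\mathscr P_{w'}$. The $t$-successors of $c$ are exactly the members of $T$, so $\exists t.D$ fails at $c$ iff $D$ fails at all of them. As $T\neq\emptyset$, this proves $(*)$.

($\Rightarrow$) We use induction on the derivation of $(c,w)$. If (A1) applies, then $\mathsf{test}(A)$ fits $(c,w)$. If (A2) applies with $t=(c,a,b,T)$, the induction hypothesis gives a shape $C_{c'}$ that fits $(c',w')$ for each $c'\in T$. The conjunction $D=\bigwedge_{c'\in T}C_{c'}$ fits all these configurations. By $(*)$, $\exists t.D$ fits $(c,w)$.

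($\Leftarrow$) We show by induction on $C$ that every configuration $(c,w)$ fitted by $C$ is accepting.

- If $C$ is an atom, it is $\mathsf{test}(A)$, because $\top$ fails nowhere. So $c$ does not carry $A$, and (A1) applies.
- If $C=C_1\wedge C_2$, both conjuncts hold throughout $\mathscr P_w$ and one of them fails at $c$. That conjunct fits $(c,w)$, and the induction hypothesis applies.
- If $C=\exists\pi.D$, then $\pi$ is an instruction $(c,a,b,T)$ by Lemma 1. By $(*)$, we have $w_i=a$, and $D$ fits $(c',w')$ for all $c'\in T$. These configurations are accepting by the induction hypothesis, so (A2) applies. ∎

*Proof of Proposition 1.* Since $M$ is fixed, $\mathcal G$ has $O(n)$ nodes, $O(n)$ roles and $O(n^2)$ edges, and it is computable from $x$ in polynomial time. Let $(c,w)$ be the initial configuration on $x$. By Lemma 2, $M$ accepts $x$ iff $(\mathcal G,\mathscr P_w,\{c\})$ has a fitting. ∎

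*Deciding fitting existence with definable sets.* We turn to the upper bound. For an arbitrary graph $\mathcal G$, signature $\Sigma$ and assignment $\alpha$, call $X\subseteq V$ *definable* if $X=[\![C]\!]^\alpha$ for some $\Sigma$-shape $C$.

**Lemma 3.** Given $\mathcal G$, $\Sigma$ and $\alpha$, the definable sets can be listed in time $2^{O(|V|)}$ times a polynomial in the input size.

*Proof.* Start with the sets defined by the $\Sigma$-atoms. In each round, add $X\cap Y$ and $\mathrm{pre}_\pi(X)$ for all listed sets $X,Y$ and all $\Sigma$-paths $\pi$. Stop when a round adds nothing new.

The two operations are the evaluations of $\wedge$ and $\exists\pi$. So every listed set is definable, and by induction on $C$ the final list contains every $[\![C]\!]^\alpha$. The list never has more than $2^{|V|}$ members. Hence there are at most $2^{|V|}$ rounds, each with at most $4^{|V|}+4|\Sigma|\,2^{|V|}$ set operations that take polynomial time. ∎

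**Theorem 3.** Under each of WFS, STS and SUS, deciding whether an instance has an $\mathcal{ELI}^*$ fitting is ExpTime-complete. It is ExpTime-hard already with an empty catalogue, no signature restriction and a single negative example.

*Proof.* Hardness is Proposition 1.

For membership, let $\mathcal C$ mention $s$ shape names, and let $m$ nodes occur in $\mathcal G$ or $\mathcal C$. There are at most $2^{sm}$ candidate assignments, so by Theorem 1 we can list $\mathbb S(\mathcal G,\mathcal C)$ in exponential time. For each assignment in it, list the definable sets by Lemma 3. By Definition 2, a fitting exists iff one of these sets contains $\mathscr P$ and is disjoint from $\mathscr N$. The total time is $2^{O(sm+|V|)}$ times a polynomial in the size of the instance. ∎

## 5 Boundedly Many Positive Examples

The proof of Theorem 3 is complete. The introduction of [7] also states a polynomial bound for fitting existence when validation is tractable and the number of positive examples is bounded. This follows by keeping one definable set for each small set of nodes. The procedure is a variant of the refinement algorithm for simulations [9].

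**Proposition 2.** For each fixed $k$, $\mathcal{ELI}^*$ fitting existence under WFS is decidable in polynomial time on instances with $|\mathscr P|\le k$. The same holds under STS and SUS on any class of such instances for which $\mathbb S(\mathcal G,\mathcal C)$ can be listed in polynomial time.

*Proof.* By Theorem 1 or by assumption, it suffices to treat one given assignment $\alpha$. For each of the at most $(|V|+1)^k$ sets $X\subseteq V$ with $|X|\le k$, we maintain a set $H_X$. Initially, $H_X$ is the intersection of all supersets of $X$ that are defined by a $\Sigma$-atom. Then we apply the following rule, for all such $X,Y$ and all $\Sigma$-paths $\pi$, until nothing changes:
$$\text{if }X\subseteq\mathrm{pre}_\pi(H_Y),\text{ replace }H_X\text{ by }H_X\cap\mathrm{pre}_\pi(H_Y).$$
Each $H_X$ shrinks at most $|V|$ times, so this takes polynomial time. Throughout, $H_X$ is definable and contains $X$.

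We claim that, at termination, $X\subseteq[\![C]\!]^\alpha$ implies $H_X\subseteq[\![C]\!]^\alpha$ for every $\Sigma$-shape $C$. For atoms this holds by the initialisation, and for conjunctions by induction. For $C=\exists\pi.D$, choose for each node of $X$ a $\pi$-successor in $[\![D]\!]^\alpha$, and let $Y$ be the set of chosen nodes. Then $|Y|\le k$, and $H_Y\subseteq[\![D]\!]^\alpha$ by induction. Also $X\subseteq\mathrm{pre}_\pi(Y)\subseteq\mathrm{pre}_\pi(H_Y)$. Since the rule changes nothing, $H_X\subseteq\mathrm{pre}_\pi(H_Y)\subseteq[\![C]\!]^\alpha$.

Thus $H_{\mathscr P}$ is the least definable superset of $\mathscr P$. A fitting with assignment $\alpha$ exists iff $H_{\mathscr P}\cap\mathscr N=\emptyset$. ∎

## 6 Conclusions and Future Work

The ExpTime-completeness of $\mathcal{ELI}^*$ fitting existence under WFS, STS and SUS follows from a graph with four kinds of edges and a closure computation on node sets. The fittings constructed in Lemma 2 use neither inverses nor stars. So the same reduction proves hardness for every language between $\mathcal{EL}$ and $\mathcal{ELI}^*$.

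Most specific fittings compare shapes over all graphs, which the definable sets of a single graph do not capture. We make no claim about their complexity. One point will need care in future work on them. The shapes $\exists r^*.\exists r.\top$ and $\exists r.\top$ are equivalent, yet only the second has a plain $r$-edge at the root of its description tree. So the simulations between description trees in [7, Section 5] do not detect every containment between $\mathcal{ELI}^*$ shapes.
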